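\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}

\title{On the Iterate Convergence of AdaGrad without Convexity:\\
the \L ojasiewicz Exponent $2/3$ is the Threshold\\ for Bounded Iterates under a Lipschitz Hessian}
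\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which \L ojasiewicz exponents guarantee the convergence of bounded AdaGrad iterates when the step size is arbitrary and the objective has a locally Lipschitz Hessian. If the exponent at one cluster point is at most $2/3$, then the scalar, diagonal and full-matrix variants all converge. Both hypotheses are sharp. For each variant, each choice of hyperparameters and each exponent in $(2/3,1)$, we construct an objective on $\R^4$ with this exponent and a locally Lipschitz Hessian on which a bounded run accumulates on a whole circle of global minimizers. If the Hessian is only locally H\"older continuous of every order below one, the same failure occurs on $\R^3$ under the global Polyak--\L ojasiewicz inequality. This answers, for inequalities of power type, a question of Besan\c con and Le. The convergence proof does not need the objective to decrease: it uses a corrected energy over two consecutive steps.
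\end{abstract}

\section{Introduction}

\paragraph{Setting.}
We study the AdaGrad algorithms \citep{duchi,mcmahan} for minimizing a twice differentiable, possibly nonconvex, function $f:\R^n\to\R$. No relation is imposed between the hyperparameters and $f$. When $f$ is convex, has a minimizer and has a locally Lipschitz gradient, \citet{bl} proved that the iterates converge as soon as they are bounded. They gave a smooth nonconvex function on which bounded iterates spiral forever, and asked whether the Kurdyka--\L ojasiewicz (KL) inequality can take the place of convexity. We treat the classical power form of this inequality,
\[
|f(x)-f(\bar x)|^{\theta}\le K\norm{\nabla f(x)}\qquad\text{for $x$ near $\bar x$.}
\]

\paragraph{Why arbitrary step sizes?}
The usual KL argument starts from a sufficient decrease of $f$ at each iteration. AdaGrad has this property when its initial step is small compared with the inverse smoothness constant. But the purpose of the method is to work without knowing that constant. In general its preconditioner converges to a positive definite matrix, and there is no a priori reason for the limit to give a descent method. The difficult case is a limit at the \emph{edge of stability}, where the preconditioned Hessian has the eigenvalue $2$. The iterates can then carry a slowly decaying oscillation of period two, which pushes the other coordinates uphill. We identify when this push can prevent convergence.

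\paragraph{Contributions.}
Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Regularity of $\nabla^2 f$ & $1/2\le\theta\le 2/3$ & $2/3<\theta<1$\\
\midrule
locally Lipschitz & \textbf{converge} (Theorem~\ref{thm:conv}) & \textbf{may fail} (Theorem~\ref{thm:exp})\\
locally $\alpha$-H\"older for all $\alpha<1$ & \textbf{may fail} (Theorem~\ref{thm:reg}) & \textbf{may fail} (Theorem~\ref{thm:reg})\\
\bottomrule
\end{tabular}
\caption{Behavior of bounded iterates under a \L ojasiewicz inequality with exponent $\theta$. Each entry holds for all three variants and all $\eta,\delta>0$.}
\label{tab}
\end{table}

\begin{enumerate}[leftmargin=*]
\item If $\nabla^2f$ is locally Lipschitz and $f$ has exponent at most $2/3$ at one cluster point, then bounded iterates converge (Theorem~\ref{thm:conv}). For Polyak--\L ojasiewicz (PL) functions with globally Lipschitz gradient and Hessian, boundedness need not be assumed (Corollary~\ref{cor:pl}).
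\item In this regularity class, $2/3$ cannot be replaced by any larger number, even if every critical point is a global minimizer (Theorem~\ref{thm:exp}). For exponents in $(2/3,1)$, convergence can fail only at the edge of stability (Proposition~\ref{prop:edge}).
\item Lipschitz continuity of the Hessian cannot be weakened to H\"older continuity, even under the global PL inequality (Theorem~\ref{thm:reg}).
\end{enumerate}

\paragraph{Related work.}
Iterate convergence of AdaGrad for convex objectives is due to \citet{tp} and \citet{bl}. Without convexity, \citet{ward} bounded the gradient norms of the scalar variant for all hyperparameters. \citet{anto} proved that the gradients are square summable and that the preconditioner stabilizes. We recall these two facts in Lemma~\ref{lem:sum}.

The convergence theory based on the inequalities of \citet{loja} and \citet{kurdyka} was developed for descent methods by \citet{absil} and \citet{abs}. \citet{barakat} applied it to adaptive methods whose effective steps are bounded in terms of the smoothness constant. There are also versions without descent that rely on vanishing steps \citep{tadic,lmq,laisong}. Neither assumption is available here. \citet{rios} showed that the KL inequality does not ensure convergence of the vanishing-step subgradient method on nonsmooth functions.

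Three ingredients below have antecedents. Correcting $f$ by a multiple of $\norm{\nabla f}^2$ is familiar from backward error analysis, where the correction has the opposite sign \citep{barrett}. An oscillation at the edge of stability \citep{cohen} exerts a force that is quadratic in its amplitude, as analyzed by \citet{damian}. Spirals are the traditional shape of counterexamples to iterate convergence \citep{absil,bl}. The functions in those two papers do not satisfy a \L ojasiewicz inequality on the limit circle, whereas ours do.

\section{Algorithms, assumptions and mathematical tools}

\subsection{The three AdaGrad variants}

\begin{algo}[AdaGrad]\label{alg}
Fix $\eta,\delta>0$ and $x_0\in\R^n$. With $g_k=\nabla f(x_k)$ and $G_{-1}=\delta^2I$, set
\begin{equation}\label{eq:ada}
G_k=G_{k-1}+\pi(g_k),\qquad x_{k+1}=x_k-\eta\,G_k^{-1/2}g_k,
\end{equation}
where $\pi(g)=\norm g^2I$ for AdaNorm, $\pi(g)=\diag(gg^\top)$ for AdaDiag, and $\pi(g)=gg^\top$ for AdaFull.
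\end{algo}

We write
\[
M_k=\eta G_k^{-1/2},\qquad b_k=\norm{g_k},\qquad w_k=\norm{x_{k+2}-x_k},\qquad m_k=\tfrac12(x_k+x_{k+1}).
\]
The letters $c,C$ denote positive constants independent of $k$. Their values may change from line to line.

\subsection{Assumptions on the objective}

\begin{definition}
The function $f$ has \emph{\L ojasiewicz exponent} $\theta\in[1/2,1)$ at $\bar x$ if there is $K>0$ such that $|f(x)-f(\bar x)|^\theta\le K\norm{\nabla f(x)}$ on a neighborhood of $\bar x$. It satisfies the \emph{global PL inequality} if $\inf f>-\infty$ and $f(x)-\inf f\le K\norm{\nabla f(x)}^2$ on $\R^n$ for some $K>0$.
\end{definition}

An exponent $\theta$ at $\bar x$ implies every larger exponent. The exponent $1/2$ holds at nondegenerate critical points and along nondegenerate manifolds of critical points. It also holds at zeros of a least-squares loss where the residual map has a surjective Jacobian.

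The next lemma is known \citep{anto,bl}. We include the argument because we need it without convexity.

\begin{lemma}[Summability]\label{lem:sum}
Suppose that $\nabla f$ is locally Lipschitz and $(x_k)$ is bounded, or that $\nabla f$ is Lipschitz and $f$ is bounded below. Then $M_k$ converges to a matrix $M_\infty$, and
\begin{equation}\label{eq:basic}
\sum_k b_k^2<\infty,\qquad cI\preceq M_k\preceq CI,\qquad \norm{M_{k+1}-M_k}\le Cb_{k+1}^2 .
\end{equation}
\end{lemma}

\begin{proof}
In both cases $f(x_k)$ is bounded below, and the descent lemma holds along the iterates with some constant $L$. Put $S_N=\sum_{k\le N}b_k^2$. For all three variants, $G_k\preceq(\delta^2+S_N)I$ when $k\le N$, and
\[
g_k^\top G_k^{-1}g_k\le\operatorname{tr}\big(G_k^{-1}(G_k-G_{k-1})\big)\le\ln\det G_k-\ln\det G_{k-1}.
\]
Summing the descent lemma gives
\[
\frac{\eta S_N}{\sqrt{\delta^2+S_N}}\le f(x_0)-\inf_kf(x_k)+\frac{nL\eta^2}{2}\ln\Big(1+\frac{S_N}{\delta^2}\Big),
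\]
so $S_\infty<\infty$. The remaining claims follow because $\norm{\pi(g)}\le\norm g^2$ and $G\mapsto G^{-1/2}$ is smooth on the compact convex set $\{\delta^2I\preceq G\preceq(\delta^2+S_\infty)I\}$.
\end{proof}

\section{Convergence of AdaGrad under a \L ojasiewicz exponent at most $2/3$}

\begin{theorem}[Sequential convergence for arbitrary step sizes]\label{thm:conv}
Let $f$ have a locally Lipschitz Hessian. Let $(x_k)$ be a bounded sequence generated by AdaNorm, AdaDiag or AdaFull with any $\eta,\delta>0$. If $f$ has \L ojasiewicz exponent $\theta\le2/3$ at some cluster point $\bar x$, then $x_k\to\bar x$, $\nabla f(\bar x)=0$, and
\[
\sum_k\norm{x_{k+2}-x_k}<\infty .
\]
\end{theorem}

If some $b_k$ vanishes, the sequence is eventually constant, so we assume $b_k>0$ throughout. For a reference value $\bar f$, define the corrected energy
\[
V_k=f(x_k)-\bar f-\tfrac14\,g_k^\top M_kg_k .
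\]
A Taylor expansion of $V_k$ over one step has an error of order $b_k^3$, which is too large for our purposes. Over two steps, the symmetry of the Hessian produces a cancellation, and the error that remains is of order $b_k^4$.

\begin{lemma}[Two-step estimates]\label{lem:two}
Assume \eqref{eq:basic}. Let $U$ be an open convex set on which $\nabla^2f$ is bounded by $L>0$ and Lipschitz. Whenever $x_k,x_{k+1},x_{k+2}\in U$,
\begin{align}
V_{k+2}&\le V_k-c\,w_k^2+Cb_k^4,\label{eq:dec}\\
\norm{\nabla f(m_k)}&\le C(w_k+b_k^2),\label{eq:mid}\\
|V_k|&\le|f(m_k)-\bar f|+C(w_k+b_k^2)^{3/2}.\label{eq:size}
\end{align}
\end{lemma}

\begin{proof}
Write $b=b_k$, $w=w_k$, $d=g_k+g_{k+1}$ and $D=\nabla^2f(x_k)$. Let $\ip{u}{u'}_k=u^\top M_ku'$, with norm $\norm\cdot_k$. We have $b_{k+1},b_{k+2},w=O(b)$. By \eqref{eq:basic}, both $M_{k+1}$ and $M_{k+2}$ equal $M_k+O(b^2)$. Hence
\begin{equation}\label{eq:dw}
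x_{k+2}-x_k=-M_kd+O(b^3),\qquad \norm d=O(w+b^3),\qquad w=O(\norm d+b^3).
\end{equation}
Since the Hessian is Lipschitz,
\[
g_{k+1}-g_k=-DM_kg_k+O(b^2),\qquad g_{k+2}-g_k=-DM_kd+O(bw+b^3).
\]
The matrix $M_kDM_k$ is symmetric, so the leading terms cancel in
\begin{equation}\label{eq:cancel}
\ip{g_{k+2}}{g_k}_k-\norm{g_{k+1}}_k^2
=\ip{g_{k+2}-g_k}{g_k}_k-\ip{g_{k+1}-g_k}{d}_k=O(b^2w+b^4).
\end{equation}
The trapezoidal rule on the segment $[x_k,x_{k+2}]$ has error $O(w^3)=O(b^2w)$. With \eqref{eq:dw}, it gives
\begin{align*}
V_{k+2}-V_k
&=-\tfrac12\ip{g_k+g_{k+2}}{d}_k-\tfrac14\norm{g_{k+2}}_k^2+\tfrac14\norm{g_k}_k^2+O(b^2w+b^4)\\
&=-\tfrac14\norm d_k^2-\tfrac14\norm{g_{k+1}+g_{k+2}}_k^2
+\tfrac12\big(\norm{g_{k+1}}_k^2-\ip{g_{k+2}}{g_k}_k\big)+O(b^2w+b^4).
\end{align*}
Now \eqref{eq:dec} follows from \eqref{eq:dw}, \eqref{eq:cancel} and Young's inequality applied to $b^2w$.

Next, $\nabla f(m_k)=d/2+O(b^2)$, which proves \eqref{eq:mid}. The trapezoidal rule on $[m_k,x_k]$ gives
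\[
f(x_k)-f(m_k)=\tfrac14\ip{g_k+\nabla f(m_k)}{g_k}_k+O(b^3).
\]
Thus $V_k=f(m_k)-\bar f+O(b(w+b^2))$. Since $b\le(w+b^2)^{1/2}$, we obtain \eqref{eq:size}.
\end{proof}

The classical argument would now apply the function $V\mapsto V^{1/3}$ to \eqref{eq:dec}. Its infinite slope at zero does not tolerate the error $b_k^4$. We therefore cap the slope at a level that moves with $b_k$.

\begin{lemma}[Length estimate]\label{lem:len}
In the setting of Lemma~\ref{lem:two}, fix $K>0$. There is a real sequence $(\Psi_k)$ such that
\begin{equation}\label{eq:len}
c\,w_k\le\Psi_k-\Psi_{k+2}+Cb_k^2,\qquad|\Psi_k|\le Cb_k^{1/2},
\end{equation}
whenever $x_k,x_{k+1},x_{k+2}\in U$ and $|f(m_k)-\bar f|\le K\norm{\nabla f(m_k)}^{3/2}$.
\end{lemma}

\begin{proof}
For $V\in\R$ and $\beta>0$, let
\[
\Psi(V,\beta)=\int_0^V\frac{du}{\max(|u|^{2/3},\beta^2)}=
\begin{cases}
V/\beta^2,&|V|\le\beta^3,\\
\operatorname{sign}(V)\,(3|V|^{1/3}-2\beta),&|V|\ge\beta^3.
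\end{cases}
\]
This function is increasing in $V$, is $2$-Lipschitz in $\beta$, and satisfies $|\Psi|\le3|V|^{1/3}$. Put $\Psi_k=\Psi(V_k,\varepsilon b_k)$, with $\varepsilon\in(0,1]$ chosen below. For the indices in the statement, \eqref{eq:mid} and \eqref{eq:size} give
\begin{equation}\label{eq:V32}
|V_k|\le C(w_k+b_k^2)^{3/2}.
\end{equation}
Since $w_k=O(b_k)$, the bound on $|\Psi_k|$ follows.

Let $c_1,C_1$ be the constants in \eqref{eq:dec}. There are two cases.
\begin{enumerate}[leftmargin=*]
\item Suppose $c_1w_k^2\ge2C_1b_k^4$. Then $V_{k+2}\le V_k-c_1w_k^2/2$ and $b_k^2=O(w_k)$. For $u\in[V_k-c_1w_k^2/2,V_k]$, inequality \eqref{eq:V32} gives $\max(|u|^{2/3},\varepsilon^2b_k^2)\le Cw_k$, with $C$ independent of $\varepsilon$. Therefore
\[
\Psi(V_{k+2},\varepsilon b_k)-\Psi_k\le-c_2w_k
\]
for some $c_2>0$ independent of $\varepsilon$.
\item Otherwise $w_k=O(b_k^2)$. The slope of $\Psi(\cdot,\varepsilon b_k)$ is at most $(\varepsilon b_k)^{-2}$, so
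\[
\Psi(V_{k+2},\varepsilon b_k)-\Psi_k\le C_1\varepsilon^{-2}b_k^2\le-c_2w_k+C\varepsilon^{-2}b_k^2 .
\]
\end{enumerate}
Finally $|b_{k+2}-b_k|\le Lw_k$, so replacing $\varepsilon b_k$ by $\varepsilon b_{k+2}$ costs at most $2\varepsilon Lw_k$. Take $\varepsilon=\min(1,c_2/(4L))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Lemma~\ref{lem:sum} gives \eqref{eq:basic}. In particular $\nabla f(\bar x)=0$ and $x_{k+1}-x_k\to0$. Set $\bar f=f(\bar x)$. Choose an open ball $U$ with center $\bar x$ and radius $\varrho$ on which $|f-\bar f|\le K\norm{\nabla f}^{3/2}$. With the constants of \eqref{eq:len}, choose $k_0$ such that $\norm{x_{k_0}-\bar x}<\varrho/4$, every step from $k_0$ onward has length less than $\varrho/8$, and
\[
\frac Cc\Big(2\sup_{k\ge k_0}b_k^{1/2}+\sum_{k\ge k_0}b_k^2\Big)<\frac\varrho4 .
\]
Suppose that $\norm{x_{k_0+2j}-\bar x}<\varrho/2$ for $0\le j\le N$. Then $x_k\in U$ for $k_0\le k\le k_0+2N+4$. Telescoping \eqref{eq:len} gives $\sum_{j\le N}w_{k_0+2j}<\varrho/4$, and hence $\norm{x_{k_0+2N+2}-\bar x}<\varrho/2$.

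By induction, the sequence stays in $U$ from $k_0$ onward. Summing \eqref{eq:len} over all $k\ge k_0$ gives $\sum_kw_k<\infty$. The even and odd subsequences therefore converge. Their limits agree because $x_{k+1}-x_k\to0$, and the common limit must be $\bar x$.
\end{proof}

\begin{corollary}[PL functions]\label{cor:pl}
Let $f$ satisfy the global PL inequality, and let $\nabla f$ and $\nabla^2f$ be Lipschitz on $\R^n$. For all $x_0$ and all $\eta,\delta>0$, the iterates of each AdaGrad variant converge to a minimizer of $f$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:sum} applies. The sequence $\nabla f(m_k)$ is bounded, so the PL inequality implies the hypothesis of Lemma~\ref{lem:len} for every $k$, with $U=\R^n$ and $\bar f=\inf f$. Thus $\sum_kw_k<\infty$, and the iterates converge as above. The limit is critical, hence a minimizer.
\end{proof}

For larger exponents, the same energy shows where convergence can fail.

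\begin{proposition}[Convergence away from the edge of stability]\label{prop:edge}
Let $f$ have a locally Lipschitz Hessian, and let $\bar x$ be a cluster point of a bounded sequence generated by Algorithm~\ref{alg}. Suppose that $f$ has some \L ojasiewicz exponent $\theta<1$ at $\bar x$, and that $2$ is not an eigenvalue of $\nabla^2f(\bar x)M_\infty$. Then $x_k\to\bar x$.
\end{proposition}

\begin{proof}
We have $g_k+g_{k+1}=(2I-\nabla^2f(x_k)M_k)g_k+O(b_k^2)$. For large $k$ with $x_k$ near $\bar x$, \eqref{eq:dw} therefore gives $w_k\ge cb_k$. For these indices, with $\bar f=f(\bar x)$,
\[
V_{k+2}\le V_k-cw_k^2,\qquad |V_k|\le C(b_k^{1/\theta}+b_k^2)\le Cw_k^{1/\theta}.
\]
Put $\Psi_k=\int_0^{V_k}|u|^{-\theta}du$. As in the first case of Lemma~\ref{lem:len}, we get $cw_k\le\Psi_k-\Psi_{k+2}$ and $|\Psi_k|\le Cb_k^{(1-\theta)/\theta}$. The induction in the proof of Theorem~\ref{thm:conv} now applies.
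\end{proof}

\begin{remark}
These proofs use only \eqref{eq:basic} and the symmetry of $M_k$. They also cover gradient descent with any constant step size, provided that its gradients are square summable.
\end{remark}

\section{Counterexamples to sequential convergence under weaker assumptions}

In both theorems of this section, the variant of AdaGrad and the parameters $\eta,\delta>0$ are arbitrary and fixed in advance. The objective and the initial point depend on them.

\begin{theorem}[The exponent is sharp]\label{thm:exp}
For every $\theta\in(2/3,1)$, there are $f:\R^4\to[0,\infty)$ with a locally Lipschitz Hessian and $x_0\in\R^4$ such that:
\begin{enumerate}[leftmargin=*]
\item on each bounded set, $f^\theta\le K\norm{\nabla f}$ for some $K>0$;
\item the iterates are bounded, and their cluster set is a circle on which $f=0$.
\end{enumerate}
In particular, $f$ has \L ojasiewicz exponent $\theta$ everywhere, and all its critical points are global minimizers.
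\end{theorem}

\begin{theorem}[The regularity is sharp]\label{thm:reg}
There are $f:\R^3\to[0,\infty)$ and $x_0\in\R^3$ such that:
\begin{enumerate}[leftmargin=*]
\item $f$ satisfies the global PL inequality, and $\nabla^2f$ is locally $\alpha$-H\"older for every $\alpha\in(0,1)$;
\item the iterates are bounded, and their cluster set is a circle on which $f=0$.
\end{enumerate}
\end{theorem}

Complete proofs are in Appendix~\ref{app}. We first describe the mechanism.

\begin{proof}[Sketch of the construction]
We prescribe the iterates and then fit an objective to them. Two coordinates follow a spiral with angle $s\to\infty$. A third coordinate $a$ changes sign at every step. Put $B=e^{-s}$.

The amplitude of $a$ is usually $B/s^2$, but it rises to order $B$ in short bursts. Each burst adds about $B$ to $\sum_kb_k^2$ and lifts the iterates by a height of about $B^3$. They then descend a gentle slope and advance by about $s^2B$ along the spiral. The cost per unit angle is of order $s^{-2}$. So the angle can diverge while the gradients remain square summable.

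This requires a sawtooth of height about $B^3$ in the objective. Its local extrema would violate every \L ojasiewicz inequality. To remove them, we add a coordinate $t$ and place the sawtooth at $t=T$ on the slope of $|t|^p$, where $p=1/(1-\theta)$. We need
\[
T^p\gg B^3\qquad\text{and}\qquad T^{p-1}\ll B^2 .
\]
The first condition makes the sawtooth a small perturbation of $|t|^p$. The second lets the oscillation hold $t$ in place with bounded third derivatives. The two are compatible exactly when $p>3$, that is, when $\theta>2/3$.

For Theorem~\ref{thm:reg}, we omit $t$ and cut the sawtooth off near $a=0$. The bounds on the third derivatives then lose a power of $s=\ln(1/B)$, which still allows every H\"older exponent below one.
\end{proof}

\section{Conclusion}

For objectives with a locally Lipschitz Hessian, a \L ojasiewicz exponent $\theta$ guarantees the convergence of bounded AdaGrad iterates, in all dimensions and for all hyperparameters, if and only if $\theta\le2/3$. If the Hessian is merely H\"older continuous, even the PL inequality is insufficient. The answer is the same for the three variants.

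Our counterexamples have limited smoothness and use a particular initialization. They do not determine the best exponent for $C^\infty$ or semialgebraic objectives, and they say nothing about random initialization.

\appendix

\section{Proofs for the counterexamples}\label{app}

It suffices to treat $\eta=1$ and $\delta^2=1/2$. Indeed, if $(x_k)$ is a run on $f$ with these parameters, then $(\eta x_k)$ is a run on $\sqrt2\,\delta\eta f(\cdot/\eta)$ with parameters $(\eta,\delta)$.

We first prove Theorem~\ref{thm:exp}. Put $p=1/(1-\theta)>3$ and choose $\kappa\in(2/(p-1),3/p)$, so that
\begin{equation}\label{eq:kappa}
0<\kappa<1,\qquad 2<\kappa(p-1)<\kappa p<3 .
\end{equation}
Write $x=(y,a)$ with $y=(z,t)\in\mathbb C\times\R$ and $a\in\R$, identifying $\mathbb C$ with $\R^2$. Subscripts $y,z,t,a$ denote the corresponding components of a vector. Let $J(y,a)=(y,-a)$. The objective will be a perturbation of
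\[
f_0(z,t,a)=|t|^p+\tfrac12(1+|z|^2)a^2 .
\]
Throughout, $B=e^{-s}$, $T=B^\kappa$, and a prime denotes differentiation with respect to $s$, except on the fixed profile $\psi$ below.

\subsection{The reference curve}

Choose a smooth function $\psi:\R\to[0,1/8]$, supported in $[0,1]$, such that
\[
c_0:=\int\psi\,(\psi'^2-1-6\psi^2)>0 .
\]
To obtain one, start from any nonzero smooth function with this range and support and replace it by $\psi(N\,\cdot)$ for large $N$.

Given points $\sigma_0<\sigma_1<\cdots$, put $B_j=e^{-\sigma_j}$. For $s\ge\sigma_0$, define
\begin{gather*}
q(s)=\frac1{s^2}+\sum_j\psi\Big(\frac{s-\sigma_j}{B_j}\Big),\qquad A=Bq,\qquad v=B^2q,\\
h(s)=\exp\Big(2\int_{\sigma_0}^sq\Big),\qquad R=\sqrt{2h-1},\qquad Y=(Re^{is},T),\qquad \widehat X=(Y,A).
\end{gather*}
Here $A$ is the intended amplitude of the oscillation and $v$ is the angular speed. The intended value of $G_k^{1/2}$ is
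\[
H=\diag(\omega,\omega,\omega,h),
\]
where $\omega=h$ for AdaNorm and $\omega=1$ for the other variants. We will see that the gradient to be added to $\nabla f_0$ along $\widehat X$ is, to leading order,
\[
\widehat r=\big(-\omega vY'-\nabla_yf_0(\widehat X),\ hvA'\big).
\]
Since $RR'=2hq$ and $A^2=vq$, its work per unit angle is
\begin{equation}\label{eq:P}
P:=\ip{\widehat r}{\widehat X'}=v\big(hA'^2-\omega\norm{Y'}^2-2hq^2\big)+\kappa pT^p .
\end{equation}

\begin{lemma}[Placement of the bursts]\label{lem:burst}
The points $\sigma_j$ can be chosen so that $\sigma_j\to\infty$, the intervals $[\sigma_j,\sigma_j+B_j]$ are disjoint, and
\[
\frac1s\le\int_s^\infty q\le\frac Cs,\qquad \Big|\int_{\sigma_0}^sP\Big|\le CB^3 .
\]
\end{lemma}

\begin{proof}
In this proof, $o(1)$ refers to $\sigma_0\to\infty$, uniformly in $j$. We construct the points inductively so that
\begin{equation}\label{eq:gap}
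\tfrac12c_0\,\sigma_j^2B_j\le\sigma_{j+1}-\sigma_j\le2c_0\,\sigma_j^2B_j,\qquad\int_{\sigma_j}^{\sigma_{j+1}}P=0 .
\end{equation}
Suppose $\sigma_0,\dots,\sigma_j$ are chosen, and keep only their terms in $q$. The lower bound on the earlier gaps gives $\sum_{i\le j}B_i=O(1/\sigma_0)$, by comparison with $\int s^{-2}ds$. Thus $h,\omega,R=1+o(1)$ on the whole half-line.

On $[\sigma_j,\sigma_j+B_j]$, with $\psi$ evaluated at $(s-\sigma_j)/B_j$, we have
\[
q=\psi+o(1),\qquad A'=\psi'+o(1),\qquad\norm{Y'}^2=1+4\psi^2+o(1).
\]
By \eqref{eq:P} and $\kappa p>2$, the integral of $P$ over this interval is $(c_0+o(1))B_j^3$. To the right of the interval, $P=-(1+o(1))s^{-2}B^2$. Since $\sigma_j^2B_j=o(1)$, the integral $\int_{\sigma_j}^sP$ returns to zero at a point
\[
\sigma_{j+1}=\sigma_j+B_j+(c_0+o(1))\sigma_j^2B_j .
\]
This proves \eqref{eq:gap} when $\sigma_0$ is large. Adding the next term to $q$ changes nothing to the left of $\sigma_{j+1}$.

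The gaps are bounded below on bounded sets, so $\sigma_j\to\infty$. The same comparison as above gives $\sum_{\sigma_j\ge s-1}B_j=O(1/s)$, and hence the estimate for $\int_s^\infty q$. Finally, $\int_{\sigma_j}^{\sigma_{j+1}}|P|=O(B_j^3)$, and $B/B_j$ is close to one on this interval. Together with \eqref{eq:gap}, this gives the last estimate.
\end{proof}

We fix these points from now on. The functions $h$ and $R$ increase to finite limits $h_\infty,R_\infty>1$.

\subsection{Orders of magnitude}

For $m\in\R$, let $\cS^m$ be the class of smooth functions $u$, defined for large $s$, such that for every $\ell\ge0$
\[
|u^{(\ell)}(s)|\le C_\ell\,s^{C_\ell}B^{m-\ell}
\]
for some constant $C_\ell$. Let $\cS_0^m$ be the subclass for which these bounds hold without the factor $s^{C_\ell}$. Vectors and matrices are treated entrywise. We write $u=\tilde u+\cS^m$ when $u-\tilde u\in\cS^m$.

The product and chain rules give the following facts.
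\begin{itemize}[leftmargin=*]
\item In both families, orders add under multiplication, and differentiation in $s$ lowers the order by one. Moreover, $\cS^{m}\subset\cS_0^{m'}$ whenever $m>m'$.
\item If $u\in\cS^m$ is scalar and $|u|\ge cs^{-C}B^m$, then $1/u\in\cS^{-m}$.
\item Suppose $u,\tilde u\in\cS^0$ take values in a compact convex set near which $\Phi$ is smooth. Then $\Phi(u)\in\cS^0$, and $u=\tilde u+\cS^m$ implies $\Phi(u)=\Phi(\tilde u)+\cS^m$.
\end{itemize}
By construction,
\[
q,\ h,\ h',\ R,\ R',\ 1/R,\ \widehat X'\in\cS_0^0,\qquad A\in\cS_0^1,\qquad v,\ \widehat r,\ P\in\cS_0^2,\qquad 1/A\in\cS^{-1},\qquad1/v\in\cS^{-2}.
\]

Introduce a continuous time $\tau$ by $ds/d\tau=v(s)$ and $s(0)=\sigma_0$. Then $s(\tau)\to\infty$. We regard every function of $s$ as a function of $\tau$ as well. A dot denotes $d/d\tau$, and $E$ denotes the shift $\tau\mapsto\tau+1$. The iterates will correspond to integer values of $\tau$.

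\begin{lemma}[Shifts and sums]\label{lem:calc}
Let $u\in\cS^m$.
\begin{enumerate}[leftmargin=*]
\item We have $Eu\in\cS^m$ and $\dot u,\,Eu-u\in\cS^{m+1}$. If $\dot u\in\cS^{m'}$, then $Eu=u+\dot u+\cS^{m'+1}$ and $Eu=u+\dot u+\frac12\ddot u+\cS^{m'+2}$.
\item If $m>2$, then $\sum_{j\ge0}E^ju\in\cS^{m-2}$ and $\sum_{j\ge0}(-1)^jE^ju\in\cS^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $\partial_\tau=v\partial_s$ raises the order by one. Conversely, induction on $\ell$ gives $\partial_s^\ell=\sum_{i\le\ell}c_{\ell i}\partial_\tau^i$ with $c_{\ell i}\in\cS^{-\ell-i}$. Hence membership in $\cS^m$ is equivalent to the bounds
\begin{equation}\label{eq:time}
|\partial_\tau^\ell u|\le C_\ell\,s^{C_\ell}B^{m+\ell}\qquad(\ell\ge0).
\end{equation}
A shift of $\tau$ by at most one changes $s$ by $O(B^2)$, so it preserves these bounds uniformly. The first claim follows from Taylor's formula with integral remainder.

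Since $v\ge s^{-2}B^2$, at most $C\sigma^2e^{2\sigma}$ of the points $s(\tau+j)$ lie in any interval $[\sigma,\sigma+1]$. Differentiating term by term and summing \eqref{eq:time} over such intervals shows that both series belong to $\cS^{m-2}$. Denote the alternating series by $\Sigma u$. It satisfies $(1+E)\Sigma u=u$, so $\Sigma u=\frac12u-\frac12\Sigma(E-1)u$. Applying this identity twice gives
\[
\Sigma u=\tfrac12u-\tfrac14(E-1)u+\tfrac14\Sigma(E-1)^2u .
\]
Since $(E-1)^2u\in\cS^{m+2}$, all three terms belong to $\cS^m$.
\end{proof}

\subsection{An exact solution of the AdaGrad recursion}

We prescribe the gradients through
\[
\gamma=H(\widehat X-JE\widehat X).
\]
The time derivative of $\widehat X$ is $v\widehat X'\in\cS^2$, so Lemma~\ref{lem:calc} gives
\begin{equation}\label{eq:gamma}
\gamma_y=-\omega vY'+\cS^3\in\cS^2,\qquad\gamma_a=h(2A+\dot A)+\cS^3\in\cS^1 .
\end{equation}

\begin{lemma}[Exact sequence]\label{lem:exact}
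There are a curve $X$ and a symmetric matrix function $\cG$ with
\[
X_y=Y+\cS^2,\qquad X_a=A+\cS^3,\qquad\cG=H^2+\cS^2,
\]
such that the sequences
\[
x_k=J^kX(s(k)),\qquad g_k=J^k\gamma(s(k)),\qquad G_k=J^k\cG(s(k))J^k
\]
satisfy \eqref{eq:ada} with $\eta=1$ for all large $k$. The matrix $\cG$ is scalar for AdaNorm and diagonal for AdaDiag. Moreover,
\begin{equation}\label{eq:res}
r:=\gamma-\nabla f_0(X)=\widehat r+\cS^3 .
\end{equation}
\end{lemma}

\begin{proof}
Split a matrix into its \emph{even} part, formed by the $(y,y)$ and $(a,a)$ blocks, and its \emph{odd} part, formed by the other two blocks. Conjugation by $J$ fixes the even part and changes the sign of the odd part. Note that $\pi(Jg)=J\pi(g)J$.

\emph{The accumulator.} Let $\lambda=\partial_\tau(h^2)=4h^2A^2\in\cS^2$. Since $\dot h\in\cS^2$, equation \eqref{eq:gamma} and Lemma~\ref{lem:calc} give
\[
\gamma_a^2=\lambda+\tfrac12\dot\lambda+\cS^4=E(h^2)-h^2+\cS^4 .
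\]
For each variant, the matrix
\[
W=J\,E\big[E(H^2)-H^2-\pi(\gamma)\big]J
\]
therefore has even part in $\cS^4$ and odd part in $\cS^3$. Define
\[
\cG=E(H^2)+\sum_{j\ge0}J^j(E^jW)J^j .
\]
It is scalar for AdaNorm and diagonal for AdaDiag, because $W$ is. By Lemma~\ref{lem:calc}, $\cG-H^2$ has even part in $\cS^2$ and odd part in $\cS^3$. In particular, $\cG$ is positive definite for large $s$. Telescoping the series gives
\[
J(E\cG)J-\cG=J\,\big(E\pi(\gamma)\big)J,
\]
which is $G_{k+1}-G_k=\pi(g_{k+1})$.

\emph{The iterates.} The inverse square root of the even part of $\cG$ is even. It differs from $\cG^{-1/2}$ by $\cS^3$ and from $H^{-1}$ by $\cS^2$. By \eqref{eq:gamma}, the vector $\xi=(\cG^{-1/2}-H^{-1})\gamma$ thus satisfies $\xi_y\in\cS^4$ and $\xi_a\in\cS^3$. Define
\[
X=\widehat X+\sum_{j\ge0}J^jE^j\xi .
\]
Lemma~\ref{lem:calc} gives the stated orders of $X_y-Y$ and $X_a-A$. Also,
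\[
X-JEX=H^{-1}\gamma+\xi=\cG^{-1/2}\gamma,
\]
which is $x_k-x_{k+1}=G_k^{-1/2}g_k$.

\emph{The residual.} Since $\partial_af_0(\widehat X)=2hA$, equation \eqref{eq:gamma} gives $\gamma-\nabla f_0(\widehat X)=\widehat r+\cS^3$. For $t>0$,
\[
\nabla f_0=\big(za^2,\ pt^{p-1},\ (1+|z|^2)a\big).
\]
The three components of $\nabla f_0(X)-\nabla f_0(\widehat X)$ have orders $4$, $\kappa(p-1)+2-\kappa$ and $3$. For the second, write $X_t=T(1+\cS^{2-\kappa})$. By \eqref{eq:kappa}, all three belong to $\cS^3$.
\end{proof}

The sequence $(x_k)$ is bounded. Its coordinates $t$ and $a$ tend to zero, its radius $|z|$ tends to $R_\infty$, and its polar angle tends to infinity with increments tending to zero. Its cluster set is therefore the circle
\begin{equation}\label{eq:circle}
\{|z|=R_\infty,\ t=a=0\}.
\end{equation}

\subsection{Construction of the objective}

We now build a function $\phi$, even in $a$, such that $\nabla\phi(X)=r$.

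\paragraph{Coordinates near the spiral.}
Write $X_z=\rho e^{i\vartheta}$, with $\rho=R+\cS^2$ and $\vartheta=s+\cS^2$. For a large number $\bar s$, consider the map
\[
(s,\nu_1)\longmapsto z=(\rho(s)+\nu_1)e^{i\vartheta(s)},\qquad s>\bar s,\quad|\nu_1|<T(s).
\]
It is a local diffeomorphism because $\vartheta'\to1$. It is also injective. Indeed, if $\tilde s>s$ give the same direction, then $\tilde s\ge s+1$, and $\rho(\tilde s)-\rho(s)\ge cs^{-2}>2T(s)$.

On the image of this map, $s$ and $\nu_1=|z|-\rho(s)$ are smooth functions of $z$. Put $\nu_2=t-X_t(s)$. Since $\vartheta',\rho',X_t'\in\cS_0^0$, the chain rule gives
\begin{equation}\label{eq:coord}
\norm{\nabla^\ell s}+\norm{\nabla^\ell\nu_1}+\norm{\nabla^\ell\nu_2}\le CB^{1-\ell}\qquad(1\le\ell\le3).
\end{equation}

\paragraph{Coefficients.}
Let $r_\rho$ be the component of $r_z$ in the direction $e^{i\vartheta}$. Define
\[
\mu_0=\frac{r_a}{2X_a},\qquad\mu_1=\frac{r_\rho}{X_a^2},\qquad\mu_2=\frac{r_t}{X_a^2}.
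\]
From \eqref{eq:res}, $v=BA$ and $vR'=2hA^2/R$, we obtain
\[
\mu_0=\tfrac12hBA'+\cS^2,\qquad
\mu_1=-\frac{2\omega h}{R}-R+\cS^1,\qquad
\mu_2\in\cS^{\min(\kappa,\ \kappa(p-1)-2)} .
\]
The last order is positive by \eqref{eq:kappa}. Consequently, with no loss of powers of $s$,
\begin{equation}\label{eq:mu}
\mu_0\in\cS_0^1,\qquad\mu_1,\mu_2\in\cS_0^0 .
\end{equation}
Also $\ip r{X'}=P+\cS^3$. We may therefore define
\[
\Lambda(s)=\int_{\sigma_0}^sP-\int_s^\infty\big(\ip r{X'}-P\big),\qquad F=\Lambda-\mu_0X_a^2 .
\]
Then $\Lambda'=\ip r{X'}$, and Lemma~\ref{lem:burst} gives
\begin{equation}\label{eq:F}
|F|\le Cs^CB^3,\qquad F'\in\cS_0^2 .
\end{equation}

\paragraph{The perturbation.}
Let $\chi$ be smooth and even, equal to one on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Set
\begin{align*}
\phi_1&=a^2\,(\mu_0+\mu_1\nu_1+\mu_2\nu_2)\,\chi(\nu_1/B)\,\chi(\nu_2/B)\,\chi(a/B),\\
\phi_2&=F\,\chi(\nu_1/T)\,\chi(\nu_2/T).
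\end{align*}
Let $\chi_0$ be a smooth function equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. Put
\[
\phi=\chi_0(s-\bar s)(\phi_1+\phi_2),\qquad f=f_0+\phi,
\]
where $\phi$ is extended by zero outside the domain of the coordinates. The constants in the estimates below do not depend on $\bar s$.

\begin{lemma}[Properties of the objective]\label{lem:obj}
If $\bar s$ is large, then $f$ is nonnegative, has a locally Lipschitz Hessian, and satisfies $f^\theta\le K\norm{\nabla f}$ on each bounded set. Its zero set and its critical set both equal $\{t=a=0\}$. Moreover, $\nabla f(x_k)=g_k$ for all large $k$.
\end{lemma}

\begin{proof}
\emph{Gradients along the sequence.} Let $s>\bar s+2$. All cutoffs equal one near $X(s)$, because $X_a/B=q+o(1)<1/4$. At $X(s)$, the derivatives of $\phi$ in the directions of $a$, $|z|$ and $t$ are
\[
2\mu_0X_a=r_a,\qquad\mu_1X_a^2=r_\rho,\qquad\mu_2X_a^2=r_t .
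\]
Furthermore $\phi(X)=\Lambda$, so $\ip{\nabla\phi(X)}{X'}=\ip r{X'}$. These four directions span $\R^4$. Hence $\nabla\phi(X)=r$ and $\nabla f(X)=\gamma$. Since $f\circ J=f$, we get $\nabla f(x_k)=g_k$.

\emph{Regularity.} On the support of $\phi_1$, we have $|a|,|\nu_1|,|\nu_2|\le B$. By \eqref{eq:coord} and \eqref{eq:mu},
\[
\norm{\nabla^\ell\phi_1}\le CB^{3-\ell}\qquad(0\le\ell\le3).
\]
For $1\le\ell\le3$, the derivatives of order $\ell$ of $\chi(\nu_1/T)\chi(\nu_2/T)$ are $O(B^{1-\kappa-\ell})$. Expand $\nabla^\ell\phi_2$ by the product rule and use \eqref{eq:F}. The terms in which $F$ is differentiated are $O(B^{3-\ell})$. The remaining term is $O(s^CB^{1-\kappa}B^{3-\ell})$, which is also $O(B^{3-\ell})$ since $\kappa<1$. Multiplication by $\chi_0(s-\bar s)$ preserves these bounds for the same reason.

The function $\phi$ is smooth outside the cylinder $Z=\{|z|=R_\infty\}$. Its derivatives of order at most two tend to zero uniformly at $Z$, and its third derivatives are bounded outside $Z$. It follows that $\phi$ is $C^2$. A line either lies in $Z$ or meets it in at most two points, so integration along segments shows that $\nabla^2\phi$ is Lipschitz. Finally, $f_0$ is $C^3$ because $p>3$.

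\emph{The \L ojasiewicz inequality.} Put $Q=|t|^p+a^2$. On the support of $\phi$, we have $T/3\le t\le2T$, and
\[
|\phi_1|+|a\partial_a\phi_1|+|t\partial_t\phi_1|\le CTa^2,\qquad
|\phi_2|+|t\partial_t\phi_2|\le Cs^CB^{3-\kappa p}|t|^p,\qquad\partial_a\phi_2=0 .
\]
Since $\kappa p<3$, a large $\bar s$ ensures that $|\phi|+|t\partial_t\phi+a\partial_a\phi|\le Q/4$ everywhere. Therefore
\[
f\ge Q/4,\qquad t\partial_tf+a\partial_af\ge Q/2 .
\]
On a bounded set, $f\le CQ$ and $\sqrt{t^2+a^2}\le CQ^{1/p}$. Thus $\norm{\nabla f}\ge cQ^{1-1/p}\ge cf^\theta$ there. The descriptions of the zero set and the critical set follow.
\end{proof}

\subsection{Initialization and proof of Theorem~\ref{thm:exp}}\label{app:init}

It remains to connect the tail of the sequence to the initial accumulator $I/2$. We insert $n$ preliminary steps, where $n=4$ is the dimension.

The matrices $G_k$ converge to a diagonal matrix that is at least $I$. Choose $k_*$ large and put $\Gamma=G_{k_*-1}-I/2\succ0$. Let $e_1,\dots,e_n$ be the standard basis, with $e_n$ in the direction of $a$. Replace $g_{k_*-n},\dots,g_{k_*-1}$ by
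\[
\Gamma^{1/2}e_1,\ \dots,\ \Gamma^{1/2}e_n,
\]
dividing these vectors by $\sqrt n$ for AdaNorm. In each variant, their images under $\pi$ sum to $\Gamma$. Starting from $I/2$, they therefore produce exactly the accumulator $G_{k_*-1}$. With the new accumulators, define the $n$ preliminary iterates backward by $x_k=x_{k+1}+G_k^{-1/2}g_k$.

As $k_*\to\infty$, these $n$ displacements converge to positive multiples of $e_1,\dots,e_n$. For large $k_*$, the preliminary iterates are thus distinct, and their $a$-coordinates exceed a fixed positive number. Surround them by small disjoint closed balls that avoid both $\{a=0\}$ and the tail $(x_k)_{k\ge k_*}$.

At a preliminary iterate $x_k$, both $\nabla f(x_k)$ and $g_k$ are nonzero. There is a positive multiple $D_k$ of a rotation such that $D_k^\top\nabla f(x_k)=g_k$. Write $D_k=\exp(L_k)$ with $L_k$ real. Multiply the vector field $L_k(x-x_k)$ by a cutoff that is supported in the corresponding ball and equals one near $x_k$. Let $\Theta$ be the time-one flow of the sum of these fields. It is a smooth diffeomorphism, equal to the identity outside the balls, and it fixes each preliminary iterate $x_k$ with derivative $D_k$.

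The function $f\circ\Theta$ has the prescribed gradient at every $x_k$ with $k\ge k_*-n$. It keeps the regularity, the zero set and the gradient inequality of Lemma~\ref{lem:obj}, with different constants. After reindexing, $(x_k)$ is an AdaGrad run on $f\circ\Theta$ whose cluster set is the circle \eqref{eq:circle}. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}

Delete the coordinate $t$, so that $f_0(z,a)=\frac12(1+|z|^2)a^2$ and $Y=Re^{is}$. The terms involving $T$ disappear from \eqref{eq:P}. Lemmas~\ref{lem:burst}, \ref{lem:calc} and \ref{lem:exact} hold with the same proofs. So do \eqref{eq:coord}, \eqref{eq:mu} and \eqref{eq:F}, without $\nu_2$ and $\mu_2$. For the coordinates near the spiral, use the width $B^{1/2}$.

Define $\phi$ and $f$ as before, now with
\begin{align*}
\phi_1&=a^2(\mu_0+\mu_1\nu_1)\,\chi(\nu_1/B)\,\chi(a/B),\\
\phi_2&=F\,\chi(\nu_1/B)\,\chi\big(|a|/X_a-1\big).
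\end{align*}
The last cutoff vanishes near $a=0$. Both functions are even in $a$, and all cutoffs equal one near $X(s)$. Hence $\nabla f(x_k)=g_k$ for large $k$, exactly as in Lemma~\ref{lem:obj}.

\emph{The PL inequality.} We have $X_a\ge cB/s^2$, and $X_a/2\le|a|\le3X_a/2$ on the support of $\phi_2$. Thus, for large $\bar s$,
\[
|\phi|+|a\partial_a\phi|\le Cs^CB\,a^2\le a^2/4
\]
on the support of $\phi$. It follows that, everywhere,
\[
a^2/4\le f\le\tfrac34(1+|z|^2)a^2,\qquad|\partial_af|\ge\tfrac34(1+|z|^2)|a| .
\]
Therefore $\min f=0$ and $\norm{\nabla f}^2\ge\frac34f$ on $\R^3$.

\emph{Regularity.} The product and chain rules now give
\[
\norm{\nabla^\ell\phi}\le Cs^CB^{3-\ell}\qquad(0\le\ell\le3).
\]
As before, $\phi$ is $C^2$. Let $d$ be the distance to the cylinder $Z$. By Lemma~\ref{lem:burst}, $c/s\le d\le C/s$ on the support of $\phi$. Hence, outside $Z$ and for some $N\ge1$,
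\[
\norm{\nabla^2\phi}\le Ce^{-c/d},\qquad\norm{\nabla^3\phi}\le Cd^{-N}.
\]
Fix $\alpha\in(0,1)$, put $\varepsilon=(1-\alpha)/N$, and consider two points at distance $\Delta\le1$. If one of them is within $2\Delta^\varepsilon$ of $Z$, then $\nabla^2\phi=O(\Delta)$ at both points. Otherwise the segment between them stays at distance at least $\Delta^\varepsilon$ from $Z$, and the two Hessians differ by $O(\Delta^{1-N\varepsilon})=O(\Delta^\alpha)$. So $\nabla^2f$ is locally $\alpha$-H\"older.

Finally, apply the argument of Appendix~\ref{app:init} with $n=3$. Composition with a compactly supported smooth diffeomorphism preserves this regularity and the global PL inequality. The resulting run accumulates on the circle $\{|z|=R_\infty,\ a=0\}$, where $f=0$. \qed

\end{document}
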